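# The Query Complexity of Value-at-Risk Optimization with a Selectable Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many evaluations of a black-box function $F$ are needed to minimize $\mathrm{VaR}_\alpha[F(x,W)]$ when each evaluation may select both the decision $x$ and the environment $w\in[0,1]^d$. The function is Lipschitz in $x$ and $s$-Hölder in $w$, and nothing is assumed about the distribution of $F(x,W)$. A single formula gives the answer, up to logarithmic factors and a constant factor in the accuracy, for every $s\ge1$, every $d$, every noise level and every compact metric decision space. With noise and finitely many decisions, the complexity of accuracy $\varepsilon$ is $\varepsilon^{-2-\theta}$, where
$$\theta=\min\Big\{\frac ds,\ \frac{2d(s+2)}{(2s+1)d+3s}\Big\}<2 .$$
If $w$ is instead drawn at random, the complexity is $\varepsilon^{-2-d/s}$. Selecting the environment therefore improves the exponent exactly when $d>s$, and keeps it bounded as $d$ grows.

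## 1 Introduction

Bayesian optimization (BO) is often applied to simulators whose output depends on a decision $x$ and on an environmental variable $W$. A risk-averse user minimizes a risk measure of $F(x,W)$, most commonly the Value-at-Risk (VaR). Although $W$ is random once the decision is implemented, a simulator can be run at any value $w$. Cakmak, Astudillo, Frazier and Zhou [1] built their $\rho$KG algorithm on this freedom. They argued, with experiments and a monotone example, that it saves many evaluations.

We ask how large the saving can be. For an expectation, random environments already give an exponent that does not depend on the dimension of $W$. For the worst case, the whole environment space must be searched in either setting. The difficulty of VaR depends on how much probability $F(x,W)$ places near its quantile. Analyses of quantile estimation usually control this by assumption. As the supplement of [1] observes, such assumptions are hard to justify for a black box, whose quantile is at an unknown location. We assume only that $F$ is smooth. The main results are the following.

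- We characterize the minimax number of evaluations for all smoothness levels $s\geq 1$, dimensions, noise levels and compact decision spaces (Theorem 1).
- We show that, under noise, selecting $w$ improves the exponent if and only if the dimension of $W$ exceeds the smoothness (Theorem 2). For example, with $s=5/2$, $d=10$ and finitely many decisions, the cost drops from $\varepsilon^{-6}$ to $\varepsilon^{-10/3}$.
- We give an algorithm that attains the bound. It detects threshold crossings from low-accuracy measurements along line segments, and shares them among nearby decisions.
- For Matérn kernels of non-integer smoothness $1<\nu<d$, we improve the exponent in the guarantee of V-UCB [2] (Corollary 2).

Section 2 reviews related work and Section 3 defines the problem. Section 4 states the complexity results, Section 5 presents the algorithm, and Section 6 concludes. All proofs are in the supplement.

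## 2 Background

### 2.1 Bayesian optimization

Joint selection of $x$ and $w$ was studied for expectations in [3] and for risk measures in [1]. Quantile optimization without control of $w$ is treated in [4].

The guarantee closest to ours is that of V-UCB [2], whose error after $n$ evaluations is $O(\sqrt{\beta_n\gamma_n/n})$. Here $\beta_n$ is a confidence parameter and $\gamma_n$ is the information gain over the joint space. Take a Matérn-$\nu$ kernel and $d_{\mathcal X}$ decision variables. The bound on $\gamma_n$ in [5] then leads to $\varepsilon^{-2-(d_{\mathcal X}+d)/\nu}$ evaluations, even if $\beta_n$ is treated as logarithmic. This is the cost of learning all of $F$.

### 2.2 Risk estimation

Nested simulation [6, 7] and infinite-armed bandit methods [8] estimate a quantile by replicating sampled scenarios. Their costs lie between about $\varepsilon^{-2}$ and $\varepsilon^{-3}$, under conditions on the density of the loss near the quantile. Smoothness in the scenario is exploited in [9], also under distributional conditions. For noise-free Lipschitz functions satisfying a level-set condition, optimal deterministic algorithms are given in [10, 11]. Without such conditions, different exponents appear.

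We use several existing ideas: stratification [12], surrogate control variates for quantiles [13], multilevel sharing of samples across a parameter [14], and the two-threshold rule of the Schmitt trigger [15]. The lower bounds build on Bakhvalov's random-bump method (see [16]) and, for Theorem 2, on moment matching [17]. The main new ingredients are the crossing estimate of Lemma 2, the estimator built on it, and the matching construction of Section A.3.

## 3 Problem setup

Let $(\mathcal X,\mathrm{dist})$ be a compact metric space of diameter at least 1. Let $M(a)$ be the largest size of an $a$-separated subset, meaning one whose pairwise distances are at least $a$. Let $W$ have a known distribution $\mathbb P_W$ on $\mathcal W=[0,1]^d$, with a density bounded above and away from zero. For a fixed $\alpha\in(0,1)$, set
$$H_x(t)=\mathbb P_W(F(x,W)\le t),\qquad v(x)=\mathrm{VaR}_\alpha[F(x,W)]=\inf\{t:H_x(t)\ge\alpha\}.$$

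Fix $s\ge1$ and $k=\lceil s\rceil-1$. The norm $\|f\|_s$ is the maximum of the sup norms of the partial derivatives of order at most $k$ and the $(s-k)$-Hölder constants of those of order $k$. The class $\mathcal F$ consists of all $F$ satisfying
$$\|F(x,\cdot)\|_s\le1,\qquad |F(x,w)-F(x',w)|\le \mathrm{dist}(x,x')\qquad\text{for all }x,x',w.$$
VaR is 1-Lipschitz for the sup norm, so $v$ is 1-Lipschitz.

An evaluation at $(x,w)$ returns $F(x,w)$ plus independent $N(0,\sigma^2)$ noise, where $\sigma\ge0$ is known. Let $N(\varepsilon)$ be the smallest budget with which some adaptive randomized algorithm returns $\hat x$ satisfying
$$\mathbb P\big(v(\hat x)\le\min v+\varepsilon\big)\ge0.9\qquad\text{for every }F\in\mathcal F .$$
Define $N_{\rm rand}(\varepsilon)$ in the same way for algorithms that choose only $x$, after which $w$ is drawn from $\mathbb P_W$ and revealed.

Constants $c,C>0$ may change from line to line. They depend only on $d,s,\alpha$ and $\mathbb P_W$, and not on $\mathcal X$ or $\sigma$. We always assume $\varepsilon\le c$.

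## 4 Query complexity

For $a\in[\varepsilon,1]$ define
$$\omega(a)=1+\frac{\sigma^2}{a^2},\qquad h_a=a^{1/s},\qquad r_a=\max\Big\{h_a,\ \Big(\frac{\varepsilon^2h_a}{a}\Big)^{1/(d+1)}\Big\},$$
and let
$$\Phi(\varepsilon)=\sup_{\varepsilon\le a\le1}\ M(a)\,r_a^{-d}\,\min\Big\{\omega(\varepsilon),\ \frac{r_a}{h_a}\,\omega(a)\Big\}.\tag{1}$$

**Theorem 1.** *For every $\mathcal X$ as above and every $\sigma\ge0$,*
$$N(c\varepsilon)\ge c\,\Phi(\varepsilon)\qquad\text{and}\qquad N(2\varepsilon)\le\Phi(\varepsilon)\,\log^C\big(M(\varepsilon)/\varepsilon\big).$$

The factors in (1) describe the hardest instances. There, $F(x,\cdot)$ has a plateau just above its quantile. The plateau has about $r_a^{-d}$ sites, and a few of them contain a pocket lying just below the quantile. Each pocket is bounded by a thin oscillation, or *wall*, of height $a$ and thickness $h_a$. Steep walls leave little probability near the quantile, so the VaR is sensitive to the number of pockets. To inspect a site, one must either measure its interior, at cost $\omega(\varepsilon)$, or search for the wall, at cost $(r_a/h_a)\omega(a)$. The decision space holds $M(a)$ unrelated copies of this problem.

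Let $a_*=\varepsilon^{2s/(d+s)}$. For $a\ge a_*$ we have $r_a=h_a$, and the term in (1) is nonincreasing in $a$. If $d\le s$, then $a_*\le\varepsilon$, and hence
$$\Phi(\varepsilon)=M(\varepsilon)\,\varepsilon^{-d/s}\,\omega(\varepsilon).\tag{2}$$
If $d>s$, only $a\in[\varepsilon,a_*]$ matter, and for these
$$r_a^{d+1}a/h_a=\varepsilon^2,\qquad h_a\le r_a\le r_\varepsilon,\qquad r_\varepsilon^d\le\varepsilon.\tag{3}$$

**Corollary 1.** *Let $d>s$, and set*
$$\theta=\frac{2d(s+2)}{(2s+1)d+3s},\qquad\kappa=\frac{d(s+1)}{s(d+1)}.$$
*Up to logarithmic factors, $N(\varepsilon)$ is given by the following table.*

| Decision space | $\sigma=0$ | $\sigma=1$ |
|---|---|---|
| $K\ge2$ unrelated decisions (mutual distance 2) | $K\varepsilon^{-2d/(d+s)}$ | $K\varepsilon^{-2-\theta}$ |
| $[0,1]^{d_{\mathcal X}}$ with $d_{\mathcal X}\ge1$ | $\varepsilon^{-d_{\mathcal X}-\kappa}$ | $\varepsilon^{-2-d_{\mathcal X}-\kappa}$ |

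Both $\theta$ and $\kappa$ are strictly less than $\min\{2,d/s\}$. We next consider random environments.

**Theorem 2.** *Let $\sigma=1$. For all $d$ and $s\geq 1$,*
$$N_{\rm rand}\Big(\frac{c\varepsilon}{\log^2(1/\varepsilon)}\Big)\ge cM(\varepsilon)\varepsilon^{-2-d/s},\qquad N_{\rm rand}(3\varepsilon)\le CM(\varepsilon)\varepsilon^{-2-d/s}\log\frac{M(\varepsilon)}{\varepsilon}.$$

For the spaces in Corollary 1 and $\sigma=1$, the ratio $N_{\rm rand}/N$ is therefore at most polylogarithmic when $d\le s$. It grows as a power of $1/\varepsilon$ when $d>s$.

The algorithm can also use higher smoothness in $x$.

**Corollary 2.** *Let $\sigma=1$, $d>s$ and $\mathcal X=[0,1]^{d_{\mathcal X}}$. If $\|F\|_s\le1$ jointly in $(x,w)$, then an $\varepsilon$-optimal decision can be found with probability $0.9$ from $\varepsilon^{-2-d_{\mathcal X}/s-\theta}$ evaluations, up to logarithmic factors.*

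For non-integer $\nu>1$, the Matérn-$\nu$ reproducing kernel Hilbert space embeds in the Hölder space with $s=\nu$, by the Sobolev embedding theorem. When $d>\nu$, Corollary 2 thus replaces the term $d/\nu$ in the exponent of Section 2.1 by $\theta$. For the Matérn-5/2 kernel used in [1], $\theta=6d/(4d+5)<3/2$.

## 5 The hysteresis estimator

In this section $d>s$, the set $\mathcal X$ is finite and $\varepsilon$-separated (of any diameter), and $L=\log(|\mathcal X|/\varepsilon)$. We first estimate $H_x(t)$ for all $x$ at a fixed threshold $t$. Write
$$m_x(b)=\mathbb P_W(|F(x,W)-t|\le b).$$

For $b\in[\varepsilon,1]$ we use three estimates of $F(x,\cdot)$. Each has error at most $b$ on its whole domain with probability at least $1-e^{-4L}$.

- A *point estimate* costs $CL\,\omega(b)$ evaluations.
- A *line estimate*, on a segment inside a cube of side $r\ge h_b$, costs $CL\,(r/h_b)\,\omega(b)$.
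- A *global estimate*, on all of $\mathcal W$, costs $CL\,h_b^{-d}\,\omega(b)$.

The first is an average of repeated evaluations. For the other two, cut the domain into equal pieces of size about $ch_b$. In each piece, estimate $F$ to accuracy $cb$ at $\lceil s\rceil+1$ equally spaced nodes per coordinate, including the boundary, and interpolate by tensor-product polynomials. The result is continuous. The error bound follows from Taylor's theorem, boundedness of the interpolation operator, and a Gaussian union bound. The law of a line estimate does not depend on the orientation of the segment.

### 5.1 A telescoping sum of crossings

Let $\mathcal D_j$ be the dyadic cubes of side $2^{-j}$. Let $j_0$ be the first level with $2^{-j_0}\le r_\varepsilon$, and $J$ the first with $2^{-Jd}\le\varepsilon^2$. For every cube $Q$ at levels $j_0,\dots,J$, independently draw $W_Q\sim\mathbb P_W(\cdot\mid Q)$. Define
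$$S_j(x)=\sum_{Q\in\mathcal D_j}\mathbb P_W(Q)\mathbf 1\{F(x,W_Q)\le t\},\qquad D_x(u,u')=\mathbf 1\{F(x,u')\le t\}-\mathbf 1\{F(x,u)\le t\}.$$
The stratified estimate $S_J(x)$ is accurate but too expensive. It satisfies
$$S_J(x)=S_{j_0}(x)+\sum_{j=j_0}^{J-1}\ \sum_{Q\in\mathcal D_j}\ \sum_{Q'\text{ child of }Q}\mathbb P_W(Q')\,D_x(W_Q,W_{Q'}).\tag{4}$$

We approximate $D_x$ by ignoring small excursions around $t$. Let $g$ be continuous on the segment $[u,u']$, and let $z$ and $z'$ be the first and last points at which $|g-t|\ge4a$. The *hysteresis rule* is
$$T_a(g;u,u')=\mathbf 1\{g(z')\le t\}-\mathbf 1\{g(z)\le t\},$$
with $T_a=0$ if there are no such points. Both $D_x$ and $T_a$ change sign when the segment is reversed. Errors in (4) will therefore have mean zero, and it is enough that they be rare.

### 5.2 Sharing evaluations between decisions

The estimator has four steps.

1. For every $x$, draw $\lceil CL/\varepsilon\rceil$ points from $\mathbb P_W$ and form point estimates of accuracy $\varepsilon$. Let $\hat m_x$ be the fraction of these estimates within $3\varepsilon$ of $t$.
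2. For every $x$, compute $S_{j_0}(x)$ with point estimates of accuracy $\varepsilon$ in place of $F$.
3. At each level $j_0\le j<J$, let $a=a_j$ be the largest number in $[\varepsilon,a_*]$ with $r_a\ge2^{-j}$. Use a maximal $a$-separated set to partition $\mathcal X$ into at most $M(a)$ cells of diameter at most $2a$. In each cell, choose the representative $x'$ that minimizes $\hat m_{x'}$. Estimate $D_x(W_Q,W_{Q'})$ for all $x$ in the cell by the first rule below that applies.
   - **Global rule.** If $a=a_*$, apply $T_a$ to one global estimate of $F(x',\cdot)$ of accuracy $a$.
   - **Line rule.** If $(r_a/h_a)\omega(a)\le\omega(\varepsilon)$, apply $T_a$ to a fresh line estimate of $F(x',\cdot)$ of accuracy $a$.
   - **Endpoint rule.** Otherwise, compute $D_{x'}$ from two fresh point estimates of accuracy $\varepsilon$.
4. Substitute these estimates into (4), and call the result $\hat H_x(t)$.

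**Proposition 1.** *The estimator uses at most $CL^2\Phi(\varepsilon)$ evaluations. With probability at least $1-e^{-L}$,*
$$|\hat H_x(t)-H_x(t)|\le CL^2\big(m_x(4\varepsilon)+\varepsilon\big)\qquad\text{for all }x\in\mathcal X.$$

### 5.3 Optimization of VaR

The error in Proposition 1 is large when much probability lies near $t$. We show that it can change the comparison of $H_x(t)$ with $\alpha$ at only a few thresholds, so a vote removes its effect.

Let $\ell=\lceil CL^3\rceil$. We *accept $x$ at $t$* if $\hat H_x(t+10\varepsilon i)\ge\alpha$ for a majority of the integers $|i|\le\ell$. Start from $[t_-,t_+]=[-1,1]$ and an arbitrary $\hat x$. If some $x$ is accepted at the midpoint $t$, set $t_+=t$ and $\hat x=x$. Otherwise set $t_-=t$. Stop when $t_+-t_-\le\varepsilon$.

**Proposition 2.** *This procedure uses at most $CL^6\Phi(\varepsilon)$ evaluations. With probability at least $0.9$, it returns $\hat x$ with $v(\hat x)\le\min v+CL^3\varepsilon$.*

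## 6 Conclusion

We determined the query complexity of VaR optimization under smoothness alone. When $d\le s$, learning the whole function is optimal. When $d>s$, selecting environments gives an exponent that is bounded in $d$, which noisy evaluations at random environments cannot achieve.

The results are worst-case statements in fixed dimension, and they give no rate for $\rho$KG itself. For the jointly smooth class of Corollary 2, we prove an upper bound and leave the exact exponent open.

## Supplement: Proofs of theoretical results

### A.1 Accuracy of the estimator

Fix $t$ and $a\in[\varepsilon,1]$. Call an ordered pair $(u,u')$ *ambiguous* for $f$ if there is $z\in[u,u']$ such that $|f(z)-t|\le\varepsilon$ and $|f-t|\le7a$ on $[u,z]$.

**Lemma 1.** *Let $f,g$ be continuous with $|f-g|\le3a$ on $[u,u']$. If neither $(u,u')$ nor $(u',u)$ is ambiguous for $f$, then*
$$T_a(g;u,u')=\mathbf 1\{f(u')\le t\}-\mathbf 1\{f(u)\le t\}.$$

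*Proof.* If $|g-t|<4a$ throughout, then $|f-t|\le7a$ throughout. Hence $f-t$ has no zero, and both sides vanish.

Otherwise let $z$ be the first point with $|g-t|\ge4a$. At $z$, the functions $f-t$ and $g-t$ have the same strict sign. If $z\ne u$, then $|f-t|\le7a$ on $[u,z]$, so $f-t$ has no zero there. Thus $\mathbf 1\{g(z)\le t\}=\mathbf 1\{f(u)\le t\}$. The same argument applies at $u'$. ∎

The next lemma says that ambiguous pairs can be frequent only if much probability lies near $t$.

**Lemma 2.** *Let $\|f\|_s\le1$, let $Q\subset\mathcal W$ be a cube of side $r$, and let $U,U'$ be independent draws from $\mathbb P_W(\cdot\mid Q)$. Set $A=(a/\varepsilon)(1+r/h_a)$. Then*
$$\mathbb P\big((U,U')\text{ is ambiguous for }f\big)\le CA\ \mathbb P_W\big(|f(W)-t|\le2\varepsilon\mid Q\big).$$

*Proof.* Let $\varphi$ be the restriction of $f-t$ to a chord of $Q$ of positive length. Let $I$ be a connected component of $\{|\varphi|\le7a\}$ containing a point $z$ with $|\varphi(z)|\le\varepsilon$. Its length $|I|$ is positive. Put $h=\min\{|I|,h_a\}$.

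We claim that $\varphi$ is $(Ca/h)$-Lipschitz on $I$. For $s=1$ this holds because $h\le a$. For $s>1$, every $y\in I$ lies in a subinterval of $I$ of length $h$. On that subinterval, the degree-$k$ Taylor polynomial of $\varphi$ at $y$ is bounded by $7a+Ch^s\le Ca$. Markov's inequality for polynomials gives $|\varphi'(y)|\le Ca/h$.

Hence $|\varphi|\le2\varepsilon$ on a subinterval of $I$ that contains $z$ and has length at least $c\varepsilon h/a$. Since $|I|/h\le1+\sqrt d\,r/h_a$,
$$|I|\le CA\,\big|I\cap\{|\varphi|\le2\varepsilon\}\big|.$$

For a unit vector $e$, let $E_e\subset Q$ be the union of all such components on chords parallel to $e$. Summing over the countably many components on each chord and using Fubini's theorem gives
$$|E_e|\le CA\,|Q\cap\{|f-t|\le2\varepsilon\}|.$$
If $(u,u+\lambda e)$ is ambiguous and $\lambda>0$, then $u\in E_e$. In polar coordinates around $u$, the probability in the lemma is therefore at most
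$$\frac{C}{|Q|^2}\int_{S^{d-1}}|E_e|\int_0^{\sqrt d\,r}\lambda^{d-1}\,d\lambda\,de\ \le\ CA\,\frac{|Q\cap\{|f-t|\le2\varepsilon\}|}{|Q|}.$$
The density bounds on $\mathbb P_W$ complete the proof. ∎

**Proof of Proposition 1.**

*Cost.* We have $|\mathcal X|=M(\varepsilon)$ and $1/\varepsilon\le r_\varepsilon^{-d}$. Steps 1 and 2 thus cost at most $CL^2$ times the term $a=\varepsilon$ of (1). If $a_j<a_*$, continuity gives $r_{a_j}=2^{-j}$. In that case level $j$ costs at most $CL$ times the term $a=a_j$. The same bound holds for the global rule, because $r_{a_*}=h_{a_*}$. There are at most $CL$ levels.

*Conditioning.* The mean of $\hat m_x$ lies between $m_x(2\varepsilon)-e^{-4L}$ and $m_x(4\varepsilon)+e^{-4L}$. By Chernoff's bound, with probability at least $1-e^{-4L}$ for each $x$,
$$\tfrac12m_x(2\varepsilon)-\varepsilon\le\hat m_x\le2m_x(4\varepsilon)+\varepsilon.$$
Condition on Step 1 and on the global estimates, which are independent of the points $W_Q$. Assume that these inequalities hold and that all global estimates are accurate. Fix $x$ and put $\bar m=m_x(4\varepsilon)+\varepsilon$. At every level, the representative $x'$ of $x$ has $\hat m_{x'}\le\hat m_x$, so
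$$m_{x'}(2\varepsilon)\le4\bar m.\tag{5}$$

*Frequency of errors.* Fix a level $j$, and write $a=a_j$ and $r=2^{-j}$. For $Q\in\mathcal D_j$, let $U,U'$ be independent draws from $\mathbb P_W(\cdot\mid Q)$. Let $\hat D(U,U')$ be the output of the rule for this level, and let $e_Q=\mathbb P(\hat D\ne D_x)$.

Suppose that the estimates used are accurate, and that neither orientation of the pair is ambiguous for $F(x,\cdot)$ or for $F(x',\cdot)$. Under the global and line rules, the estimated function is within $3a$ of $F(x,\cdot)$, so $\hat D=D_x$ by Lemma 1. Under the endpoint rule, two applications of Lemma 1 give
$$D_x(U,U')=T_a(F(x',\cdot);U,U')=D_{x'}(U,U').$$
Also $|F(x',\cdot)-t|>\varepsilon$ at both endpoints, so $\hat D=D_{x'}$. Lemma 2 and (5) now give
$$\sum_{Q\in\mathcal D_j}\mathbb P_W(Q)\,e_Q\le CA\bar m+2e^{-4L}.\tag{6}$$

*Concentration.* Let
$$Y_Q=\sum_{Q'\text{ child of }Q}\mathbb P_W(Q')\,(\hat D-D_x)(W_Q,W_{Q'}).$$
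These variables are independent over $Q\in\mathcal D_j$. By (3), $|Y_Q|\le2\mathbb P_W(Q)\le Cr^d\le C\varepsilon$.

The laws of the $W_{Q'}$, mixed with weights $\mathbb P_W(Q')/\mathbb P_W(Q)$, give the law of $U'$. Hence
$$\mathbb EY_Q=\mathbb P_W(Q)\,\mathbb E(\hat D-D_x)(U,U')=0.$$
The last equality holds because $(U,U')$ is exchangeable and reversing the pair changes the sign of $\hat D-D_x$ in law. The same mixture identity gives $\mathbb E|Y_Q|\le2\mathbb P_W(Q)e_Q$, and so $\mathbb EY_Q^2\le4\mathbb P_W(Q)^2e_Q$.

By (3), $r^dA\le2r_a^{d+1}a/(\varepsilon h_a)=2\varepsilon$. Together with (6), this gives $\sum_Q\mathbb EY_Q^2\le C\varepsilon\bar m$. By Bernstein's inequality, with probability at least $1-e^{-4L}$,
$$\Big|\sum_QY_Q\Big|\le C\big(\sqrt{L\varepsilon\bar m}+L\varepsilon\big)\le CL\bar m.$$

*First and last levels.* The error of Step 2 is at most the total mass of the cubes whose indicator is wrong. This is a sum of independent terms in $[0,C\varepsilon]$ with mean at most $\bar m$. Bernstein's inequality bounds it by $CL\bar m$. Hoeffding's inequality gives $|S_J(x)-H_x(t)|\le C\sqrt{L2^{-Jd}}\le CL\varepsilon$. Each of these bounds fails with probability at most $e^{-4L}$.

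Adding the errors in (4) gives $CL^2\bar m$. Over all $x$ and all levels, the failure probability is at most $CL|\mathcal X|e^{-4L}\le e^{-L}$. ∎

### A.2 The upper bounds

**Lemma 3.** *For $|t|\le2$, we have $|H_x(t)-\alpha|\ge c\,|t-v(x)|$.*

*Proof.* Write $f=F(x,\cdot)$, $H=H_x$ and $v=v(x)$. For $t_1<t_2$, let $g=\min\{\max\{f,t_1\},t_2\}$. Its gradient is bounded and vanishes almost everywhere outside $\{t_1<f<t_2\}$. The Poincaré inequality on the cube, $\iint|g(w)-g(w')|\,dw\,dw'\le C\int|\nabla g|$, gives
$$(t_2-t_1)\,\mathbb P_W(f\le t_1)\,\mathbb P_W(f\ge t_2)\le C\,\mathbb P_W(t_1<f<t_2).$$
For $t<v$, this implies $(v-t)H(t)(1-\alpha)\le C(\alpha-H(t))$. The claim follows if $H(t)\ge\alpha/2$. Otherwise it follows from $|t-v|\le3$. For $t>v$, argue in the same way from $(t-v)\alpha(1-H(t))\le C(H(t)-\alpha)$. ∎

**Lemma 4.** *Let $\Lambda\ge1$. Call $t$ unreliable for $x$ if*
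$$|H_x(t)-\alpha|\le\Lambda\big(\mathbb P_W(|F(x,W)-t|\le4\varepsilon)+\varepsilon\big).$$
*An arithmetic progression in $[-2,2]$ with step $10\varepsilon$ contains at most $C\Lambda\log(1/\varepsilon)$ unreliable points.*

*Proof.* Let $G=\alpha-H_x$, which is nonincreasing and at most 1. By Lemma 3, all but $C\Lambda$ of the points $t\le v(x)$ satisfy $G(t)\ge G(t+5\varepsilon)\ge2\Lambda\varepsilon$. If such a point is unreliable, then $G(t)\le2\Lambda\big(G(t-5\varepsilon)-G(t+5\varepsilon)\big)$. Hence
$$G(t-5\varepsilon)\ge\Big(1+\frac1{2\Lambda}\Big)G(t+5\varepsilon).$$
The intervals $(t-5\varepsilon,t+5\varepsilon]$ are disjoint, and $\varepsilon\le G\le1$ on them. So this happens at most $C\Lambda\log(1/\varepsilon)$ times. For $t>v(x)$, use the nondecreasing function $H_x-\alpha$. ∎

**Proof of Proposition 2.** Let $\zeta=10\varepsilon\ell$. Since $|v|\le1$, we may assume $\zeta\le1$. The procedure calls the estimator at most $CL^4$ times, which gives the cost. All calls satisfy Proposition 1 with probability at least $1-CL^4e^{-L}\ge0.9$.

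On that event, take $\Lambda=CL^2$ in Lemma 4. At a reliable threshold $t'$, we have $\hat H_x(t')\ge\alpha$ if and only if $v(x)\le t'$. At most $\ell$ of the $2\ell+1$ thresholds in a vote are unreliable for $x$, so the majority contains a reliable one. Thus acceptance at $t$ implies $v(x)\le t+\zeta$, and non-acceptance implies $v(x)>t-\zeta$.

The bisection therefore preserves $v(\hat x)\le t_++\zeta$ and $\min v\ge t_--\zeta$. At termination, $v(\hat x)\le\min v+2\zeta+\varepsilon$. ∎

**Proof of the upper bound in Theorem 1.** Let $\mathcal X_0$ be a maximal $\varepsilon$-separated set, and let $L_0=\log(M(\varepsilon)/\varepsilon)$. Restricting to $\mathcal X_0$ raises $\min v$ by at most $\varepsilon$.

If $d\le s$, form a global estimate of accuracy $\varepsilon/2$ for each $x\in\mathcal X_0$ and minimize its VaR. By (2), the cost is at most $CL_0\Phi(\varepsilon)$.

If $d>s$, apply Proposition 2 to $\mathcal X_0$ with $\varepsilon'=\varepsilon/L_0^4$. Then $L\le2L_0$, and the error $CL^3\varepsilon'$ is at most $\varepsilon$. For $a\ge\varepsilon'$, the packing number of $\mathcal X_0$ at scale $a$ is at most $M(\max\{a,\varepsilon\})$. The other factors in (1) change by at most $L_0^C$ when $(a,\varepsilon')$ is replaced by $(\max\{a,\varepsilon\},\varepsilon)$. The cost is thus at most $L_0^C\Phi(\varepsilon)$. ∎

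### A.3 The lower bound for selected environments

We first reduce optimization to a testing problem for one decision.

**Lemma 5.** *Let $a\in(0,1]$, $\eta>0$ and $f:\mathcal W\to\mathbb R$. Let $\pi_0,\pi_1$ be finitely supported laws on functions $g$ with $|g|\le a/2$ and $\|f+\lambda g\|_s\le1$ for all $\lambda\in[0,1]$. Suppose that*

*(i) with $\pi_0$-probability at least $0.95$, $\mathrm{VaR}_\alpha[(f+\lambda g)(W)]>\eta$ for all $\lambda\in[0,1]$;*

*(ii) with $\pi_1$-probability at least $0.95$, $\mathrm{VaR}_\alpha[(f+g)(W)]\le0$.*

*Then there is a test using at most $100N(\eta)/M(a)$ evaluations of $g$ whose acceptance probabilities under $\pi_0$ and $\pi_1$ differ by at least $1/4$. The same holds for $N_{\rm rand}$, with evaluations at independent draws from $\mathbb P_W$.*

*Proof.* Take $K=M(a)\ge2$ points $x_i$ that are $a$-separated. Let $\mathcal B_i$ be the open ball of radius $a/2$ around $x_i$, and let $\lambda_i(x)=(1-2\,\mathrm{dist}(x,x_i)/a)_+$. The balls are disjoint, and the triangle inequality gives $\sum_i|\lambda_i(x)-\lambda_i(x')|\le2\,\mathrm{dist}(x,x')/a$. Hence
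$$F(x,w)=f(w)+\sum_i\lambda_i(x)g_i(w)$$
belongs to $\mathcal F$ for any $g_i$ in the supports of the priors.

Let $\bar\pi_0,\bar\pi_1$ be the priors conditioned on the events in (i) and (ii). Run an algorithm with budget $N(\eta)$ and accuracy $\eta$, and put $n=100N(\eta)/K$. Let $E_i$ be the event that $\hat x\in\mathcal B_i$ or that more than $n$ evaluations are made in $\mathcal B_i$.

If all $g_i$ are drawn independently from $\bar\pi_0$, then $\sum_i\mathbb P(E_i)\le1+K/100$. So $\mathbb P(E_i)\le0.51$ for some $i$. If this one $g_i$ is instead drawn from $\bar\pi_1$, all $\eta$-optimal decisions lie in $\mathcal B_i$, and $\mathbb P(E_i)\ge0.9$.

The event $E_i$ can be decided from at most $n$ evaluations of $g_i$. To do so, draw the other functions internally. Convert an evaluation $y$ of $g_i(w)$ into
$$f(w)+\lambda_i(x)y+\sigma\sqrt{1-\lambda_i(x)^2}\,Z,$$
with $Z$ an independent standard normal. Finally, undoing the conditioning changes each probability by at most $0.05$. ∎

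**The base function.** Fix $u_1<u_2<1$, both larger than the $\alpha$-quantile of the first coordinate $W_1$. Let $\chi$ be a smooth nondecreasing function equal to 0 up to $u_1$ and to 1 from $u_2$ on. For small $\tau,\mu>0$, choose $u_0$ with $\mathbb P_W(W_1\le u_0)=\alpha-\mu$, and set
$$f(w)=c_0(1-\chi(w_1))(w_1-u_0)+\tau\chi(w_1).$$
For a small constant $c_0$, we have $\|f\|_s\le1/2$. The function equals $\tau$ on the plateau $\{w_1\ge u_2\}$. For $0\le t<\tau$, its sublevel set is $\{f\le t\}=\{w_1\le u_0+t/c_0\}$.

For $g$ supported on the plateau, put $V_g(t)=\mathbb P_W(\tau+g(W)\le t)$. For $0<\eta<\tau$ and $\lambda\in[0,1]$,
$$\mathbb P_W(f+\lambda g\le\eta)\le\alpha-\mu+C\eta+V_g(\eta),\qquad\mathbb P_W(f+g\le0)=\alpha-\mu+V_g(0).$$
Conditions (i) and (ii) therefore hold whenever
$$\pi_0\big(V_g(\eta)<\mu-C\eta\big)\ge0.95,\qquad\pi_1\big(V_g(0)\ge\mu\big)\ge0.95.\tag{7}$$

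We also need an information bound that covers $\sigma=0$. Write $\mathrm{Hel}^2(\mathbb Q,\mathbb Q')=\int(\sqrt{d\mathbb Q}-\sqrt{d\mathbb Q'})^2$. We use the standard inequalities $\mathrm{Hel}^2\le\mathrm{KL}\le\chi^2$ and $2\,\mathrm{TV}^2\le\mathrm{KL}$ [18, Section 2.4]. Let $\iota(y)=\min\{1,y^2/\sigma^2\}$, read as $\mathbf 1\{y\ne0\}$ when $\sigma=0$. The following is a form of Hellinger subadditivity (cf. [19]).

**Lemma 6.** *Let a deterministic adaptive algorithm query $w_1,\dots,w_n$. Let $\mathbb Q,\mathbb Q'$ be the laws of its observations under the functions $g,g'$. Then*
$$\mathrm{Hel}^2(\mathbb Q,\mathbb Q')\le3\,\mathbb E_{\mathbb Q}\sum_{l=1}^n\iota\big((g-g')(w_l)\big).$$

*Proof.* Call a query large if $|g-g'|>\sigma$ there. Let $E$ be the event that a large query occurs. Truncate the observations just before the first large query, and let $\delta$ be the squared Hellinger distance between the truncated laws.

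The truncated observations determine $E$, so $\mathbb Q'(E)\le2\mathbb Q(E)+2\delta$. Nothing is truncated outside $E$. Therefore
$$\mathrm{Hel}^2(\mathbb Q,\mathbb Q')\le\delta+\mathbb Q(E)+\mathbb Q'(E)\le3\delta+3\mathbb Q(E).$$
By the chain rule for KL, $\delta$ is at most the $\mathbb Q$-expected sum of $\iota$ over the queries that are not large. (If $\sigma=0$, then $\delta=0$.) The probability $\mathbb Q(E)$ is at most the expected sum of $\iota$ over the large queries. ∎

**Proof of the lower bound in Theorem 1.** Fix $a\in[\varepsilon,\max\{\varepsilon,a_*\}]$. Write $r=r_a$, $h=h_a$ and $\gamma=\min\{\omega(\varepsilon),(r/h)\omega(a)\}$. It suffices to show that $N(c\varepsilon)\ge cM(a)r^{-d}\gamma$.

*Pockets.* Place $R\asymp r^{-d}$ disjoint balls of radius $2r$ in the plateau, with centers $z_i$. Fix two smooth odd functions $\psi$ and $\phi$. The function $\psi$ is nondecreasing and equals 1 on $[1/4,\infty)$. The function $\phi$ is supported in $(-1/2,1/2)$, is nonnegative on $[0,\infty)$, and satisfies $\phi(y)=y$ on $[0,1/4]$.

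Let $\tau=c_1\varepsilon$ and $\eta=\tau/2$. For integers $0\le j<\lfloor r/h\rfloor$, define
$$g_{ij}(w)=\tau(\psi(y)-1)+c_1a\,\phi(y),\qquad y=\frac{|w-z_i|-r}{h}-j-\frac12 .$$
This function vanishes outside ball $i$ and is constant on $\{|w-z_i|\le r\}$. Its wall is the shell $\{|y|<1/2\}$, and walls with different $j$ are disjoint.

Since $h\le r$, the derivatives of $g_{ij}$ of order $l\le k+1$ are bounded by $Cc_1h^{s-l}$. For a small constant $c_1$, any sum $g$ of at most one $g_{ij}$ per ball thus satisfies $\|g\|_s\le1/2$ and $|g|\le a/2$.

We have $\tau+g_{ij}\le0$ exactly when $y\le0$. Moreover, $0<\tau+g_{ij}\le\eta$ forces $0<y\le\varepsilon/a$. Hence
$$V_{g_{ij}}(0)\asymp r^d,\qquad V_{g_{ij}}(\eta)-V_{g_{ij}}(0)\le Cr^{d-1}h\varepsilon/a.\tag{8}$$

*Priors.* Let $\Delta=\max\{\varepsilon,r^d\}$ and $n_0=(\Delta/r^d)^2\ge1$. Then
$$n_0\,r^{d-1}h\varepsilon/a=\Delta.\tag{9}$$
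For $d>s$, this follows from $\Delta=\varepsilon$ and (3). For $d\le s$, it follows from $a=\varepsilon$, $r=h$ and $n_0=1$.

For a large constant $B$, set
$$p_0=n_0/R,\qquad p_1=(n_0+B\sqrt{n_0})/R.$$
In both cases $n_0r^d\le r$, so $p_1\le CBr\le1/2$ for small $\varepsilon$. Under $\pi_b$, each ball is independently occupied with probability $p_b$. An occupied ball $i$ contributes $g_{ij}$ to $g$, with $j$ uniform and independent of everything else.

For $t\in\{0,\eta\}$, the variable $V_g(t)$ is a sum of $R$ independent terms. Each is at most $Cr^d$ and is nonzero with probability $p_b$. Under either prior, the standard deviation of $V_g(t)$ is therefore at most $C\sqrt B\Delta$. By (8) and (9),
$$\mathbb E_{\pi_1}V_g(0)-\mathbb E_{\pi_0}V_g(\eta)\ge(cB-C)\Delta,$$
where $c$ and $C$ do not depend on $B$. Let $\mu$ be the midpoint of these two means. It is at most $Cp_1$, hence small. Since $\eta\le\Delta$, Chebyshev's inequality gives (7) once $B$ is large enough.

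*Information.* Fix a deterministic test with $n$ evaluations, and let $\mathbb P_b$ be the law of its observations under $\pi_b$. Take likelihoods with respect to Lebesgue measure if $\sigma>0$, and counting measure if $\sigma=0$.

The queries are functions of earlier observations, and the balls are independent under each prior. The likelihood under $\pi_b$ is therefore a factor not depending on $b$, times
$$\prod_i\big((1-p_b)\mathcal L_i+p_b\mathcal L_i'\big).$$
Here $\mathcal L_i$ is the likelihood of the observations in ball $i$ when it is empty, and $\mathcal L_i'$ is their likelihood, averaged over $j$, when it is occupied.

Let $\mathbb Q_i$ and $\mathbb Q_i'$ be the laws of all observations when ball $i$ is empty and occupied, respectively, and the other balls follow $\pi_0$. Then $\mathbb P_0=(1-p_0)\mathbb Q_i+p_0\mathbb Q_i'$. The product form and $p_1\le1/2$ give
$$\begin{aligned}
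\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)&=\sum_i\mathrm{KL}\big(\mathbb P_0\,\big\|\,(1-p_1)\mathbb Q_i+p_1\mathbb Q_i'\big)\\
&\le\frac{(p_1-p_0)^2}{p_1}\sum_i\int\frac{(d\mathbb Q_i-d\mathbb Q_i')^2}{d\mathbb Q_i+d\mathbb Q_i'}\ \le\ \frac{2B^2}{R}\sum_i\mathrm{Hel}^2(\mathbb Q_i,\mathbb Q_i').
\end{aligned}$$

A point of ball $i$ lies in the wall of $g_{ij}$ for at most one $j$. In the wall $|g_{ij}|\le a$, and elsewhere $|g_{ij}|\le\varepsilon$. Since $\iota(b)\le2/\omega(b)$ for $b>0$, the average of $\iota(g_{ij}(w))$ over $j$ is at most
$$\frac{2}{\omega(\varepsilon)}+\frac{4h}{r\,\omega(a)}\le\frac6\gamma .$$

Let $n_i$ be the number of queries in ball $i$. Apply Lemma 6 for each $j$ and each configuration of the other balls, and use the joint convexity of $\mathrm{Hel}^2$. The law $\mathbb Q_i$ does not depend on $j$, and $\mathbb P_0\ge\mathbb Q_i/2$, so
$$\mathrm{Hel}^2(\mathbb Q_i,\mathbb Q_i')\le\frac{18}\gamma\,\mathbb E_{\mathbb Q_i}n_i\le\frac{36}\gamma\,\mathbb E_{\mathbb P_0}n_i.$$
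Summing over $i$ gives $\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)\le72B^2n/(R\gamma)$. Averaging over the random seed extends this bound to randomized tests.

The test of Lemma 5 has total variation at least $1/4$, so its KL divergence is at least $1/8$. Hence $100N(\eta)/M(a)\ge cR\gamma$, as required. ∎

### A.4 Random environments

**Proof of Theorem 2.** For the lower bound, take $a=\varepsilon$ and $h=h_\varepsilon$. Place $R\asymp h^{-d}$ disjoint balls of radius $2h$ in the plateau, with centers $z_i$. Let $\phi_0:\mathbb R^d\to[0,1]$ be smooth, equal to 1 on the unit ball and supported in the ball of radius 2. Set
$$g(w)=-c_1\varepsilon\sum_i\xi_i\,\phi_0\big((w-z_i)/h\big).$$
For small $c_1$ and $|\xi_i|\le1$, we have $\|g\|_s\le1/2$ and $|g|\le\varepsilon/2$.

Let $q=\lceil\log(1/\varepsilon)\rceil$, and let $I_i$ be independent and uniform on $\{0,\dots,2q-1\}$. Take $\xi_i=\cos(\pi(I_i+\frac12)/q)$ under $\pi_0$, and $\xi_i=\cos(\pi I_i/q)$ under $\pi_1$. Both grids integrate trigonometric polynomials of degree less than $2q$ exactly. The two laws therefore share their first $2q-1$ moments.

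Put $\beta=(1-\cos(\pi/2q))/3\asymp q^{-2}$, $\tau=c_1\varepsilon(1-\beta)$ and $\eta=c_1\varepsilon\beta$. Under $\pi_0$ we have $\tau+g\ge2\eta$, so $V_g(\eta)=0$. Under $\pi_1$, with probability at least $0.95$, at least $R/(4q)$ of the $\xi_i$ equal 1. In that case $V_g(0)\ge c/q$. Thus (7) holds with $\mu=c/q$.

Consider $n\le c\varepsilon^{-2}h^{-d}$ evaluations at random points. By Chernoff's bound, with probability $1-o(1)$ no ball receives more than $\varepsilon^{-2}$ of them. Given such points, the data in different balls are independent. The data in ball $i$ have a sufficient statistic with law $N(\vartheta_i\xi_i,1)$, where $|\vartheta_i|\le1$.

Relative to $N(0,1)$, the mixture density of this statistic is $\sum_l\vartheta_i^l\,\mathbb E[\xi_i^l]\,\mathrm{He}_l/l!$. The Hermite polynomials $\mathrm{He}_l$ are orthogonal with squared norms $l!$. The two mixtures thus differ in total variation by at most $(\sum_{l\ge2q}4/l!)^{1/2}$. The overall total variation is at most
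$$o(1)+R\sqrt{8/(2q)!}=o(1).$$
Lemma 5 now gives $N_{\rm rand}(\eta)\ge cM(\varepsilon)\varepsilon^{-2-d/s}$.

The upper bound is sup-norm regression in the manner of [20]. For each $x$ in a maximal $\varepsilon$-separated set, take $C\varepsilon^{-2-d/s}\log(M(\varepsilon)/\varepsilon)$ observations $(w,y)$. Divide $\mathcal W$ into cubes $Q$ of side about $ch_\varepsilon$. On each cube, the $L^2$ projection of $F(x,\cdot)$ onto polynomials of degree at most $k$ has uniform error at most $\varepsilon/2$.

Let $(e_l)$ be a rescaled Legendre basis of these polynomials, orthonormal for the uniform law on $Q$, and let $p$ be the density of $W$. The variable $y\,e_l(w)\mathbf 1\{w\in Q\}/(|Q|p(w))$ is unbiased for the $l$-th coefficient. Its $m$-th absolute moment is at most $m!\,C^m|Q|^{1-m}$. By Bernstein's inequality and a union bound, the sample means are all accurate to $c\varepsilon$ with probability at least $0.9$. Each $F(x,\cdot)$ is then known to within $\varepsilon$, and minimizing the estimated VaR loses at most $3\varepsilon$. ∎

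### A.5 The corollaries

**Proof of Corollary 1.** On $[\varepsilon,a_*]$, the factor $r_a^{-d}$ is proportional to $a^{(1-1/s)d/(d+1)}$, and this exponent lies in $[0,1)$. For the cube, $M(a)\asymp a^{-d_{\mathcal X}}$, so the term $a=\varepsilon$ dominates (1). There $r_\varepsilon^{-d}=\varepsilon^{-\kappa}$.

For unrelated decisions, $M(a)=K$. If $\sigma=0$, the supremum is attained at $a_*$, where $r_{a_*}^{-d}=\varepsilon^{-2d/(d+s)}$. If $\sigma=1$, we maximize the smaller of
$$r_a^{-d}\varepsilon^{-2}\qquad\text{and}\qquad r_a^{1-d}h_a^{-2s-1}.$$
The first is nondecreasing and is the smaller at $a=\varepsilon$. The second is decreasing and is the smaller at $a=a_*$. They meet when $r_a=\varepsilon^{-2}h_a^{2s+1}$. Combining this with $r_a^{d+1}=\varepsilon^2h_a^{1-s}$ gives $r_a=\varepsilon^{2(s+2)/((2s+1)d+3s)}$, so $r_a^{-d}=\varepsilon^{-\theta}$. ∎

**Proof of Corollary 2.** Here constants may also depend on $d_{\mathcal X}$. Restrict to a grid of spacing about $c\varepsilon$, and run the algorithm with internal accuracy $\varepsilon'=\varepsilon/\log^4(1/\varepsilon)$. Make every cell a singleton, so that $x'=x$ and Step 1 is not needed.

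All decisions then need estimates at the same nodes $w$. When accuracy $b$ is needed at a node, form one global estimate of $F(\cdot,w)$ on $[0,1]^{d_{\mathcal X}}$. This costs $CL\,b^{-d_{\mathcal X}/s}\omega(b)$ and serves every decision.

For a fixed $x$, the resulting estimates are independent across requests, accurate with the required probability, and have laws depending only on $(x,w,b)$. These are the only properties of the node estimates used in the accuracy proofs of Propositions 1 and 2. Since $b\ge c\varepsilon'$, the cost is at most $C(\varepsilon')^{-d_{\mathcal X}/s}$ times the cost for $M\equiv1$. By the proof of Corollary 1, the latter is $\varepsilon^{-2-\theta}$ up to logarithmic factors. ∎
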